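# On the Order of Convergence of a Discrete Approximation of the Hamilton-Jacobi-Isaacs Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capuzzo Dolcetta's time discretization of the discounted Hamilton-Jacobi equation is studied for min-max Hamiltonians with coupled controls. Suppose that the data are bounded, the dynamics are $L$-Lipschitz, the cost is $\gamma$-Hölder and the discount rate exceeds $\gamma L$. If the player who moves first has $m$ controls, the uniform error for the time step $h$ is $O(\min\{mh,\sqrt h\}^\gamma)$. For fixed $m$ this doubles the classical order $\gamma/2$. In dimension at least two the bound is optimal jointly in $h$ and $m\ge3$. For Lipschitz data and arbitrary control sets, a convexity condition is shown to give order one whenever the solution is Lipschitz. The condition is also necessary if order one is to persist when state variables and uncoupled terms are added to the game.

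## 1. Introduction

The Hamilton-Jacobi-Isaacs equation

$$\lambda u-\inf_{a\in A}\sup_{b\in B}\{g(x,a,b)\cdot Du+f(x,a,b)\}=0\quad\text{in }\mathbb R^n \tag{HJI}$$

describes the upper value of the differential game in which $a(\cdot)$ minimizes and $b(\cdot)$ maximizes

$$J=\int_0^\infty f(x(t),a(t),b(t))e^{-\lambda t}\,dt,\qquad \dot x=g(x,a,b) \tag{DG}$$

(see [1, Ch. VIII]). Its discrete counterpart is

$$u^h(x)=\inf_{a\in A}\sup_{b\in B}\{(1-\lambda h)u^h(x+hg(x,a,b))+hf(x,a,b)\}. \tag{HJI$^h$}$$

Throughout, $g$ and $f$ are bounded, $g$ is $L$-Lipschitz in $x$, and $f$ is $\gamma$-Hölder in $x$ with $0<\gamma\le1$.

Capuzzo Dolcetta [5, Theorem 2.2] proved that $u^h$ tends locally uniformly to the viscosity solution $u$ when $A$ is finite, $B$ is a single point and $\lambda>\gamma L$. Capuzzo Dolcetta-Ishii [6] then obtained the rate $h^{\gamma/2}$, and better rates under further hypotheses. For nonconvex Hamiltonians with Lipschitz solutions, the general estimate is of order $h^{1/2}$ (see Crandall-Lions [8], Souganidis [18], Bardi-Falcone-Soravia [3]).

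We show that the square root disappears as soon as $A$ is finite, whatever the set $B$ and however the two controls are coupled. If $A$ has $m$ elements and $\lambda>\gamma L$, then

$$\sup_{\mathbb R^n}|u^h-u|\le \mathrm{const}\cdot\min\{mh,\sqrt h\}^{\gamma}, \tag{1.1}$$

with a constant independent of $m$, $B$ and $h$ (Theorem 2.1). A version for every $\lambda>0$ is given in terms of the modulus of continuity of $u$. Examples in the plane attain (1.1), up to a constant, for all $m\ge3$ and all small $h$ (Theorem 3.1).

Behind this result is a property of the partial Hamiltonians

$$H_a(x,p)=\sup_{b\in B}\{g(x,a,b)\cdot p+f(x,a,b)\}.$$

For $\gamma=1$, and with $\mathbb B_R=\{p:|p|\le R\}$, it reads:

**(C)** *For every $R>0$ there is a Lipschitz function $\Psi$ on $\mathbb R^n\times\mathbb B_R$ such that $\Psi(x,\cdot)-H_a(x,\cdot)$ is convex on $\mathbb B_R$ for all $x$ and $a$.*

If (C) holds and $u$ is Lipschitz, the error is $O(h)$ for arbitrary $A$ and $B$ (Theorem 2.2). If (C) fails, one can add state variables, and terms which do not couple the players, so that the solution is Lipschitz but the error is not $O(h)$ (Theorem 3.2). Thus (C) identifies exactly the couplings for which order one is guaranteed. It is not asserted to be necessary for an individual game. In Sect. 4, for compact $B$ and data continuous in $b$, we construct piecewise constant feedback controls for (DG) with the same accuracy.

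For one player, first order convergence of Euler trajectories on bounded time intervals, without convexity, is due to Sandberg [16, 17]. For games with separated controls, the order of the moves can be exchanged by the classical device of a one step delay (see Friedman [10]). Error estimates for related minimax algorithms are in Ivanov-Kazeev [12] and Dvurechensky-Ivanov [9]. Our contribution concerns coupled controls, for which, to our knowledge, no general order above $1/2$ was available even with $A$ and $B$ both finite. A comparable distinction between fast and slow rates in repeated games appears in Perchet-Mannor [15].

The proof doubles the variables as in [6, 8]. The usual quadratic penalty is replaced by a function given by Hopf's formula (see Bardi-Evans [2]), chosen so that the scheme with frozen coefficients acts on it *without error*. The examples of Theorem 3.1 modify the balancing game of Spencer [19] used by Kohn-Serfaty [13].

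## 2. The Error Estimates

Let $A$ and $B$ be arbitrary nonempty sets. We assume that, for some $L,M,D>0$ and $\gamma\in(0,1]$, and for all $x,y,a,b$,

$$|g(x,a,b)-g(y,a,b)|\le L|x-y|,\qquad |g(x,a,b)|\le M, \tag{2.1}$$

$$|f(x,a,b)-f(y,a,b)|\le D|x-y|^\gamma,\qquad |f(x,a,b)|\le D, \tag{2.2}$$

and that

$$\lambda>0,\qquad 0<h\le\min\{1,1/(2\lambda)\}. \tag{2.3}$$

We write $\theta=1-\lambda h$ and $H=\inf_aH_a$, and $\|\cdot\|$ for the supremum norm. The constants $C,C_1,C_2$ depend only on $n,L,M,\lambda$.

Under (2.1)–(2.3), the equation $\lambda u-H(x,Du)=0$ has a unique bounded uniformly continuous viscosity solution $u$. This solution lies below every bounded uniformly continuous supersolution (see [1, 7, 11]). The right side of (HJI$^h$) defines a contraction $T$, of ratio $\theta$, on the bounded uniformly continuous functions, and $u^h$ is its fixed point.

Errors will be measured by the nondecreasing subadditive modulus

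$$\omega(s)=Ds^\gamma+\sup_{|x-y|\le s}|u(x)-u(y)|.$$

For $\kappa\ge1$ and $R>0$, let $\mathcal L(\kappa,R)$ be the class of functions $\Psi$ on $\mathbb R^n\times\mathbb B_R$ such that

$$|\Psi(x,p)-\Psi(y,q)|\le\kappa\big(M|p-q|+LR|x-y|+D|x-y|^\gamma\big).$$

Both $H_a$ and $H$ belong to $\mathcal L(1,R)$.

We begin with a minimax identity which needs no convexity in the index. The first step of its proof is that of Bohnenblust-Karlin-Shapley [4]. The second is a dual form of the Carathéodory argument used in [16, 17].

**Lemma 2.1.** *Let $(F_c)$ be a family of continuous convex functions on $\mathbb B_R\subset\mathbb R^n$ whose supremum $F$ is finite and continuous. If $G$ is continuous and $G-nF$ is convex, then*

$$\sup_c\min_{\mathbb B_R}(G+F_c)=\min_{\mathbb B_R}(G+F).$$

**Proof.** Only "$\ge$" needs proof. Let $\mu<\min(G+F)$. The functions $W_c=G-nF+(n+1)F_c$ are convex and their supremum is $G+F$. Hence the compact convex sets $\{W_c\le\mu\}$ have no common point.

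By Helly's theorem there are $c_0,\dots,c_n$ with $\max_iW_{c_i}>\mu$ on $\mathbb B_R$. By the minimax theorem, $\sum_i\nu_iW_{c_i}\ge\mu$ on $\mathbb B_R$ for some weights $\nu_i\ge0$ of sum one. We may suppose $(n+1)\nu_0\ge1$. Then $(n+1)\sum_i\nu_iF_{c_i}\le F_{c_0}+nF$, and therefore $G+F_{c_0}\ge\mu$. $\square$

All our estimates come from one argument, which allows a defect $\delta$ in the convexity condition. Fix $\kappa\ge1$, $R>0$ and $\delta\ge0$, and put $r=\kappa h$. Suppose that

$$Rr\ge2\omega(r), \tag{2.4}$$

and that there are functions $\Psi,\tilde H_a\in\mathcal L(\kappa,R)$ such that, for all $x$ and $a$,

$$|\tilde H_a-H_a|\le\delta,\qquad \tilde H_a(x,\cdot)\ \text{ and }\ \Psi(x,\cdot)-\tilde H_a(x,\cdot)\ \text{ are convex on }\mathbb B_R. \tag{2.5}$$

By subadditivity, (2.4) gives

$$\omega(s)\le\tfrac R2(s+r),\qquad s\ge0. \tag{2.6}$$

Let $\tilde H=\inf_a\tilde H_a$. Then $\tilde H\in\mathcal L(\kappa,R)$ and $|\tilde H-H|\le\delta$, while $\Psi$ and $\Psi-\tilde H$ are convex in $p$. Define

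$$\Theta_0=(n+1)\Psi+n(\Psi-\tilde H)+\frac{|p|^2}{2R},\qquad \Theta(z,p)=\Theta_0(z,p)-\Theta_0(z,0),$$

$$\varphi(z,t,\xi)=\max_{p\in\mathbb B_R}\{p\cdot\xi-h\Theta(z,p)+t\tilde H(z,p)\},\qquad |t|\le h. \tag{2.7}$$

**Lemma 2.2.** *The maximizer $p$ in (2.7) is unique. The function $\varphi$ is continuous, and it is $C^1$ in $(t,\xi)$ with $D_\xi\varphi=p$ and $\partial_t\varphi=\tilde H(z,p)$. Moreover,*

$$\varphi(z,0,\xi)\ge0,\qquad\varphi(z,0,0)\le CRr,\qquad \varphi(z,t,\xi)\ge\varphi(z,t,0)+R|\xi|-CRr, \tag{2.8}$$

$$|\varphi(z,t,\xi)-\varphi(z',t,\xi)|\le C_1Rr\,(|z-z'|+r). \tag{2.9}$$

*Finally, with $g$ and $f$ evaluated at $(z,a,b)$,*

$$\inf_a\sup_b\{\varphi(z,0,\xi+hg)+hf\}\le\varphi(z,h,\xi)+h\delta, \tag{2.10}$$

$$\sup_a\inf_b\{\varphi(z,0,\xi-hg)-hf\}\le\varphi(z,-h,\xi)+(2n+1)h\delta. \tag{2.11}$$

**Proof.** For $|s|\le1$ the function

$$\Theta_0-s\tilde H=(n+1-s)\Psi+(n+s)(\Psi-\tilde H)+\frac{|p|^2}{2R}$$

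is strictly convex in $p$. So the maximizer is unique, and the formulas for the derivatives follow from Danskin's theorem.

The oscillation of $h\Theta-t\tilde H$ over $\mathbb B_R$ is at most $CRr$, and $\Theta(z,0)=0$. Taking $p=0$ and $p=R\xi/|\xi|$ in (2.7) then gives (2.8). When $z$ is replaced by $z'$, the function $h\Theta-t\tilde H$ changes by at most $Cr(LR|z-z'|+D|z-z'|^\gamma)$. Together with (2.6), this gives (2.9).

For (2.10), exchange the suprema in $b$ and $p$:

$$\sup_b\{\varphi(z,0,\xi+hg)+hf\}=\max_p\{p\cdot\xi-h\Theta+hH_a\}\le h\delta-h\min_p(G+F_a),$$

where $G=\Theta-\Psi-p\cdot\xi/h$ and $F_a=\Psi-\tilde H_a$. Here $F=\sup_aF_a=\Psi-\tilde H$, and $G-nF$ is convex. By Lemma 2.1, the infimum over $a$ of the right side is $h\delta-h\min(G+F)=h\delta+\varphi(z,h,\xi)$.

For (2.11), fix $a$ and put

$$F_b=g\cdot p+f,\qquad G_0=\Theta-p\cdot\xi/h,\qquad G=G_0+n(H_a-\tilde H_a).$$

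Now $F=H_a$. The function $G-nF=G_0-n\tilde H_a$ is convex, because $(n+1)\Psi-n\tilde H_a$ is. Since $|G-G_0|\le n\delta$ and $H_a\ge\tilde H-\delta$, Lemma 2.1 yields

$$\sup_b\min_p(G_0+F_b)\ge\min_p(G+H_a)-n\delta\ge\min_p(G_0+\tilde H)-(2n+1)\delta.$$

Multiplication by $-h$ gives (2.11). $\square$

**Proposition 2.1.** *If (2.4) and (2.5) hold, then $\|u^h-u\|\le C(Rr+\delta)$.*

**Proof.** Let $\varepsilon>0$ and $\Lambda=2C_1Rr$, and put $Q(x,z)=\Lambda|x-z|+\varepsilon|x|$. With a constant $E>0$ to be chosen, consider on $\mathbb R^{3n}\times[0,h]$ the function

$$\Phi(x,y,z,t)=u^h(x)-(1-\lambda t)u(y)-\varphi(z,t,x-y)-Q(x,z)+Et.$$

We have $\varphi(z,t,0)\ge-h(D+\delta)$, so by (2.8) $\Phi$ tends to $-\infty$ at infinity. Let $\sigma$ be its maximum, attained at $(x,y,z,t)$.

*Step 1: the three points are close.* Comparing with $(x,x,z,t)$ and using (2.6) and (2.8), we get

$$R|x-y|-CRr\le\tfrac R2(|x-y|+r).$$

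Comparing with $(x,y,x,t)$ and using (2.9), we get

$$\Lambda|x-z|\le C_1Rr(|x-z|+r).$$

Hence

$$|x-y|\le Cr,\qquad|x-z|\le r, \tag{2.12}$$

with $C$ independent of $E$ and $\varepsilon$.

*Step 2: $t=h$.* Let $p=D_\xi\varphi(z,t,x-y)\in\mathbb B_R$. The function $u+\varphi(z,t,x-\cdot)/(1-\lambda t)$ has a minimum at $y$. The supersolution property, with (2.6), (2.12) and $h\le r$, gives

$$\lambda u(y)\ge H\Big(y,\frac p{1-\lambda t}\Big)\ge H(z,p)-2\lambda MRh-LR|y-z|-D|y-z|^\gamma\ge\tilde H(z,p)-\delta-C_2Rr.$$

Choose $E=\delta+(C_2+1)Rr$. Then $\partial_t\Phi=\lambda u(y)-\tilde H(z,p)+E>0$ at the maximum point, which forces $t=h$.

*Step 3: one step of the scheme.* For every $x'$ we have $\Phi(x',y,z,0)\le\sigma$. As $\varphi(z,0,\cdot)$ and $Q$ are nonnegative, it follows that

$$\theta u^h(x')\le\theta\sigma+\theta u(y)+\varphi(z,0,x'-y)+Q(x',z).$$

Take $x'=x+hg(x,a,b)$ and add $hf(x,a,b)$ to both sides. Then $Q(x',z)\le Q(x,z)+(\Lambda+\varepsilon)Mh$. Since $\varphi$ is $R$-Lipschitz in $\xi$, evaluating $g$ and $f$ on the right at $z$ instead of $x$ costs at most $h(RLr+Dr^\gamma)\le ChRr$. Applying $\inf_a\sup_b$, and using (HJI$^h$) and (2.10), we obtain

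$$u^h(x)\le\theta\sigma+\theta u(y)+\varphi(z,h,x-y)+Q(x,z)+h(CRr+\delta+\varepsilon M).$$

But $\sigma=\Phi(x,y,z,h)$. Therefore $\sigma\le\theta\sigma+h(E+CRr+\delta+\varepsilon M)$, that is,

$$\lambda\sigma\le C(Rr+\delta)+\varepsilon M.$$

For any $\bar x$, the inequality $\Phi(\bar x,\bar x,\bar x,0)\le\sigma$ and (2.8) give $u^h(\bar x)-u(\bar x)\le\sigma+CRr+\varepsilon|\bar x|$. Letting $\varepsilon\to0$ proves the upper bound for $u^h-u$.

*Step 4: the lower bound.* Now let $\sigma$ be the maximum of

$$\Phi(x,y,z,t)=(1-\lambda t)u(y)-u^h(x)-\varphi(z,-t,y-x)-Q(x,z)+Et.$$

Step 1 is unchanged. With $p=D_\xi\varphi(z,-t,y-x)$, the subsolution property gives $\lambda u(y)\le\tilde H(z,p)+\delta+C_2Rr$. So $\partial_t\Phi=-\lambda u(y)+\tilde H(z,p)+E>0$, and again $t=h$. For every $x'$,

$$-\theta u^h(x')\le\theta\sigma-\theta u(y)+\varphi(z,0,y-x')+Q(x',z).$$

Take $x'=x+hg(x,a,b)$, subtract $hf(x,a,b)$ and apply $\sup_a\inf_b$. By (2.11),

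$$-u^h(x)\le\theta\sigma-\theta u(y)+\varphi(z,-h,y-x)+Q(x,z)+h\big(C(Rr+\delta)+\varepsilon M\big).$$

We conclude as in Step 3. $\square$

**Theorem 2.1.** *Assume (2.1)–(2.3). If $A$ has $m$ elements and $B$ is arbitrary, then*

$$\|u^h-u\|\le C\,\omega\big(\min\{mh,\sqrt h\}\big). \tag{2.13}$$

*If in addition $\lambda>\gamma L$, then*

$$\|u^h-u\|\le CD\Big(1+\frac1{\lambda-\gamma L}\Big)\min\{mh,\sqrt h\}^\gamma. \tag{2.14}$$

**Proof.** Condition (2.5) holds for every $R$ with

$$\tilde H_a=H_a,\qquad\Psi=\sum_{a\in A}H_a,\qquad\kappa=m,\qquad\delta=0.$$

Choosing $R=2\omega(r)/r$ in Proposition 2.1 gives the bound $C\omega(mh)$.

The classical bound $C\omega(\sqrt h)$ is recovered, for any $A$, as follows. Let $\tilde H_a$ be the convolution of $H_a$ in $p$ with a standard even mollifier of radius $\eta=R\sqrt h\le R$. Then $\tilde H_a\in\mathcal L(2,R)$ is convex in $p$, and

$$|\tilde H_a-H_a|\le M\eta,\qquad D_p^2\tilde H_a\le c_nM\eta^{-1}I$$

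for some $c_n\ge2$ depending only on $n$. Thus (2.5) holds with $\Psi=c_nM|p|^2/(2\eta)$, $\kappa=c_n/\sqrt h$ and $\delta=MR\sqrt h$. Here $r=c_n\sqrt h$ does not depend on $R$, and the choice $R=2\omega(r)/r$ completes the proof of (2.13).

Let $\lambda>\gamma L$. As in [5, Theorem 2.1], the Hölder seminorm satisfies

$$|Tv|_{0,\gamma}\le\theta(1+Lh)^\gamma|v|_{0,\gamma}+hD\le\big(1-(\lambda-\gamma L)h\big)|v|_{0,\gamma}+hD.$$

Iterating from $v=0$ gives $|u^h|_{0,\gamma}\le D/(\lambda-\gamma L)$. By (2.13) the same bound holds for $u$, and (2.14) follows. $\square$

The next result concerns arbitrary control sets.

**Theorem 2.2.** *Assume (2.1)–(2.3) with $\gamma=1$, and suppose that $u$ is Lipschitz, as it is when $\lambda>L$.*

*(i) If (C) holds, then $\|u^h-u\|=O(h)$.*

*(ii) Let $0<\alpha\le1$. If $D_pH_a(x,\cdot)$ exists and is $\alpha$-Hölder on each ball, uniformly in $x$ and $a$, then $\|u^h-u\|=O(h^{(1+\alpha)/2})$.*

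**Proof.** The last two paragraphs of the preceding proof apply to any $A$, so $u$ is indeed Lipschitz when $\lambda>L$. With $R=2(D+\operatorname{Lip}u)$, condition (2.4) holds for every $r$.

In case (i), the function $\Psi$ of (C) lies in $\mathcal L(\kappa,R)$ for some $\kappa$ independent of $h$. Apply Proposition 2.1 with $\tilde H_a=H_a$ and $\delta=0$.

In case (ii), let $K$ be the Hölder constant on $\mathbb B_{2R}$, and mollify as above with $\eta=R\sqrt h$. Now $|\tilde H_a-H_a|\le K\eta^{1+\alpha}$ and $D^2_p\tilde H_a\le c_nK\eta^{\alpha-1}I$. So (2.5) holds with

$$\Psi=\tfrac12c_nK\eta^{\alpha-1}|p|^2,\qquad\kappa=2+c_nKR\eta^{\alpha-1}/M,\qquad\delta=K\eta^{1+\alpha}.$$

Both $r=\kappa h$ and $\delta$ are $O(h^{(1+\alpha)/2})$. $\square$

**Remark 2.1.** Theorem 2.1 contains the convergence theorem of [5] for Hölder costs, where $B$ is a point. In that case, and more generally when the controls are separated, $H_{a_0}-H_a$ is affine in $p$ for any fixed $a_0$. One may then take $\Psi=H_{a_0}$ and $\kappa=1$, so that the error is at most $C\omega(h)$ for any $A$.

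**Remark 2.2.** Replacing $(f,u,u^h)$ by $(-f,-u,-u^h)$ gives the same results for the max-min scheme. What matters in Theorem 2.1 is the number of controls of the player who moves first.

## 3. Optimality of the Estimates

Equation (HJI$^h$) belongs to the game with steps $x_{k+1}=x_k+hg(x_k,a_k,b_k)$ and payoff $h\sum_{k\ge0}\theta^kf(x_k,a_k,b_k)$, in which $b_k$ may depend on $a_0,\dots,a_k$. If the maximizer has a strategy securing a payoff of at least $\mu$, then $u^h(x_0)\ge\mu$. To see this, let the minimizer choose $a_k$ almost optimally in (HJI$^h$) at $x_k$, and iterate the resulting inequality.

**Theorem 3.1.** *Let $n=2$, $\lambda>0$ and $\gamma\in(0,1]$. For every $m\ge3$ there is a game with $|A|=m$, $|B|=2$, $f=\min\{|x|,1\}^\gamma$, and $g$ independent of $x$ with $|g|\le2$, such that for all $h$ satisfying (2.3)*

$$u^h(0)-u(0)\ge\frac{e^{-4\lambda}}{21\lambda}\min\{mh,\sqrt h\}^\gamma.$$

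**Proof.** Let $A$ consist of $m$ equally spaced unit vectors, let $B=\{-1,1\}$, and set

$$g(a,b)=b\,a^\perp+\tau a,\qquad\tau=\tan(\pi/m)\le3\sqrt3/m.$$

Given $p\ne0$, some $a\in A$ makes an angle of at most $\pi/m$ with $-p$. For this $a$ we have $|p\cdot a^\perp|+\tau\,p\cdot a\le0$. Hence $H(x,p)\le f(x)$ for all $p$. So $f/\lambda$ is a supersolution, and $u(0)\le0$.

Start the discrete game at $0$, and let the maximizer choose $b_k$ so that $b_k\,x_k\cdot a_k^\perp\ge0$. Then $s_k=|x_k|/h$ satisfies

$$s_{k+1}^2\ge(s_k-\tau)^2+1.$$

Put $\ell=1/(4\tau)\ge m/21$. There are three cases.

- If $s_k\le\ell$, then $s_{k+1}^2\ge s_k^2+\frac12$.
- If $s_k>\ell\ge\tau$, then $s_{k+1}^2\ge(\ell-\tau)^2+1\ge\ell^2$.
- If $\ell<\tau$, then $s_{k+1}^2\ge1>\ell^2$.

By induction, $s_k^2\ge\min\{k/2,\ell^2\}$. Therefore $|x_k|\ge\frac1{21}\min\{mh,\sqrt h\}$ for $k\ge1/h$. Since $\theta\ge e^{-2\lambda h}$, we have

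$$h\sum_{k\ge1/h}\theta^k\ge e^{-4\lambda}/\lambda, \tag{3.1}$$

and the result follows. $\square$

Adding inactive variables extends the example to every $n\ge2$.

**Remark 3.1.** Every exponent in Theorem 2.2(ii) is optimal. Let $A$ be the unit circle and $B=[-1,1]$, and take

$$g=b\,a^\perp,\qquad f=\min\{|x|,1\}-|b|^{1+1/\alpha}.$$

Then $H_a=\min\{|x|,1\}+\chi(p\cdot a^\perp)$, where $\chi(0)=0$ and

$$\chi'(s)=\operatorname{sgn}(s)\min\Big\{1,\Big(\frac{\alpha|s|}{1+\alpha}\Big)^\alpha\Big\}.$$

Thus $D_pH_a$ is $\alpha$-Hölder and $u=\min\{|x|,1\}/\lambda$. Playing $b_k=\pm\varepsilon h^{\alpha/2}$, with the sign chosen as above, the maximizer obtains $|x_k|\ge\varepsilon h^{1+\alpha/2}\sqrt k$. By (3.1),

$$u^h(0)-u(0)\ge\lambda^{-1}\big(e^{-4\lambda}\varepsilon-\varepsilon^{1+1/\alpha}\big)h^{(1+\alpha)/2},$$

and the coefficient is positive for small $\varepsilon$.

We turn to the necessity of (C), with $\gamma=1$. An *extension* of the given game is a game with the same $\lambda$, state $X=(x,x')\in\mathbb R^n\times\mathbb R^l$ for some $l\ge0$, control sets $A\times A'$ and $B\times B'$, and data

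$$\hat g=(g(x,a,b),0)+g_1(X,a,a')+g_2(X,b'),\qquad \hat f=f(x,a,b)+f_1(X,a,a')+f_2(X,b').$$

Here $g_i$ and $f_i$ are bounded and Lipschitz in $X$, uniformly in the controls. None of the added terms involves both players. We write $\hat u$ and $\hat u^h$ for the corresponding solutions.

**Theorem 3.2.** *Assume (2.1) and (2.2) with $\gamma=1$, and let $\lambda>0$. The following are equivalent:*

*(i) condition (C) holds;*

*(ii) $\|\hat u^h-\hat u\|=O(h)$ for every extension whose solution $\hat u$ is Lipschitz.*

*If (C) fails, there is an extension on $\mathbb R^{2n+1}$ with $\hat u$ Lipschitz and $\|\hat u^h-\hat u\|/h\to\infty$ as $h\to0$.*

**Proof.** Suppose that (C) holds. Then it holds for every extension, with the function

$$\Psi(x,p)+\sup_{b'}\{g_2(X,b')\cdot(p,p')+f_2(X,b')\}.$$

So (ii) follows from Theorem 2.2. It remains to prove the last assertion.

*Step 1: auxiliary operators.* For $b,c\in B$ write

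$$\Delta g(x,a,b,c)=g(x,a,b)-g(x,a,c),$$

and define $\Delta f$ in the same way. Fix $R>0$ and let $\phi_0(\xi)=R|\xi|$. Consider the functions $\phi(x,\xi)$ which are $R$-Lipschitz in $\xi$ and for which $\phi-\phi_0$ is bounded and nonnegative. This class is preserved by the order preserving operators

$$O_a\phi(x,\xi)=\inf_c\sup_b\{\phi(x,\xi+\Delta g)+\Delta f\},$$

$$S_t\phi(x,\xi)=(1-e^{-\lambda t})\phi_0(\xi)+e^{-\lambda t}\sup_{|y-x|\le t}\phi(y,\xi),\qquad t\ge0.$$

They satisfy

$$O_a\phi\ge\phi,\qquad S_tS_s=S_{t+s},\qquad S_t\phi_0=\phi_0, \tag{3.2}$$

the first relation by the choice $b=c$.

A *schedule* is a finite list $w=((t_1,a_1),\dots,(t_N,a_N))$ with $a_i\in A$ and $0=t_0\le t_1\le\dots\le t_N$. Put

$$\phi_w=S_{t_1}O_{a_1}S_{t_2-t_1}O_{a_2}\cdots S_{t_N-t_{N-1}}O_{a_N}\phi_0,$$

$$\bar\phi=\sup_w\phi_w,\qquad\Gamma_R=\sup_x\bar\phi(x,0).$$

By (3.2), inserting an entry in a schedule does not decrease $\phi_w$. Any two schedules can be merged, so the family $(\phi_w)$ is directed upward.

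*Step 2: if $\Gamma_R<\infty$, a function $\Psi$ as in (C) exists on $\mathbb R^n\times\mathbb B_{R/2}$.* In this case $\bar\phi$ is $R$-Lipschitz in $\xi$, and $0\le\bar\phi-\phi_0\le\Gamma_R$. For fixed $x$, the directed equi-Lipschitz family $\phi_w(x,\cdot)$ approximates $\bar\phi(x,\cdot)$ uniformly on compact sets. Since $\Delta g$ is bounded, it follows that $O_a\bar\phi=\sup_wO_a\phi_w$. Also $S_t\bar\phi=\sup_wS_t\phi_w$. Both $O_a\phi_w$ and $S_t\phi_w$ are again of the form $\phi_{w'}$. Hence

$$O_a\bar\phi=\bar\phi,\qquad S_t\bar\phi\le\bar\phi. \tag{3.3}$$

The second relation, with $t=|x-y|$, gives $|\bar\phi(x,\xi)-\bar\phi(y,\xi)|\le\lambda\Gamma_R|x-y|$. Define

$$\Psi(x,p)=\sup_\xi\{p\cdot\xi-\bar\phi(x,\xi)\},\qquad p\in\mathbb B_R.$$

This function is $\lambda\Gamma_R$-Lipschitz in $x$, is convex in $p$, and takes values in $[-\Gamma_R,0]$. It is therefore Lipschitz on $\mathbb R^n\times\mathbb B_{R/2}$.

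Let $\psi_a(x,\eta)=\sup_b\{\bar\phi(x,\eta+g(x,a,b))+f(x,a,b)\}$. The first relation in (3.3) reads

$$\bar\phi(x,\xi)=\inf_c\{\psi_a(x,\xi-g(x,a,c))-f(x,a,c)\}.$$

Substituting this in the definition of $\Psi$, we find

$$\Psi(x,p)=\sup_\eta\{p\cdot\eta-\psi_a(x,\eta)\}+H_a(x,p).$$

So $\Psi-H_a$ is convex in $p$, as required.

*Step 3: games with finitely many rounds.* Assume from now on that (C) fails. By Step 2 we can fix $R$ with $\Gamma_R=\infty$. For each $j\ge1$ choose a point $x^j$ and a schedule $w^j$ with $\phi_{w^j}(x^j,0)>j$. We omit the index $j$ from the entries of $w^j$.

The number $\phi_{w^j}(x^j,0)$ is the value of the following game, which starts from $y_0=x^j$ and $\xi_0=0$. In round $i=1,\dots,N$, the maximizer chooses $y_i$ with $|y_i-y_{i-1}|\le t_i-t_{i-1}$. The minimizer then chooses $c_i$, the maximizer chooses $b_i$, and

$$\xi_i=\xi_{i-1}+\Delta g(y_i,a_i,b_i,c_i).$$

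With $\Delta f_i=\Delta f(y_i,a_i,b_i,c_i)$, the payoff is

$$\sum_{i=1}^Ne^{-\lambda t_i}\big(\Delta f_i+R|\xi_i|-R|\xi_{i-1}|\big). \tag{3.4}$$

Indeed, when written in terms of $\phi-\phi_0$, the operators $S_t$ and $O_a$ are the backward induction steps of this game. So the maximizer has a strategy $\Sigma_j$ which makes (3.4) at least $j$. Note that

$$|\Delta f_i|+R\big||\xi_i|-|\xi_{i-1}|\big|\le K:=2D+2RM.$$

*Step 4: the extension.* For each $j$ choose $\varepsilon=\varepsilon_j\in(0,1]$ with $2\lambda KN^2\varepsilon\le1$. Choose numbers $s_j$ such that the intervals $[s_j,s_j+t_N+2N\varepsilon]$ are disjoint for different $j$, and define the open *windows*

$$I_i^j=\big(s_j+t_i+(2i-1)\varepsilon,\ s_j+t_i+2i\varepsilon\big),\qquad i=1,\dots,N.$$

Set $\rho(s,a)=\operatorname{dist}(s,\mathbb R\setminus I^j_i)$ if $s\in I_i^j$ and $a$ differs from the entry $a_i$ of $w^j$. Set $\rho(s,a)=0$ otherwise. Then $0\le\rho\le1$, $\rho$ is $1$-Lipschitz in $s$, and $\min_a\rho(s,a)=0$.

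The state is $X=(x,\zeta,s)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. The minimizer has the additional control $c\in B$, and the maximizer has the additional control $v\in\mathbb B_{2M+1}$. With $U(X)=R\min\{|x-\zeta|,1\}$, let

$$\hat g=(\Delta g(x,a,b,c)+v,\ v,\ 1),\qquad\hat f=\Delta f(x,a,b,c)+\lambda U(X)+\rho(s,a).$$

This is an extension. Since $\inf_c\sup_b\{\Delta g\cdot p+\Delta f\}=0$, its Hamiltonian at the covector $(p,q,q_0)$ is

$$(2M+1)|p+q|+q_0+\lambda U(X).$$

The function $U$ depends only on $x-\zeta$. So $p+q=0$ and $q_0=0$ for the gradient of any $C^1$ function touching $U$ from above or below. Hence $\hat u=U$, which is Lipschitz.

*Step 5: the discrete value.* Fix $j$, start from $X^j=(x^j,x^j,s_j)$, and let $h\le\min\{\varepsilon,1/(2NM)\}$. Through $v$, the maximizer can give $x$ any velocity in $\mathbb B_1$ without affecting $x-\zeta$. He imitates $\Sigma_j$ as follows.

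- In the gap preceding $I_i^j$, he plays $b=c$ and steers $x$ from $y_{i-1}$ to $y_i$. The gap has length $t_i-t_{i-1}+\varepsilon$, so it contains enough steps.
- While $s\in I_i^j$, he keeps $x=y_i$. At the first step $k_i$ of the window at which $a=a_i$, he treats the opponent's $c$ as $c_i$ and answers with $b_i$. At all other steps of the window he plays $b=c$.
- After the last window, or after a window in which $a_i$ was never played, he plays $b=c$ and $v=0$ forever.

After round $i$ we have $x-\zeta=h\xi_i$ and $h|\xi_i|\le1$. Since $\lambda h\sum_{k>k_i}\theta^k=\theta^{k_i+1}$, the payoff equals

$$h\sum_i\theta^{k_i}\big[\Delta f_i+\theta R(|\xi_i|-|\xi_{i-1}|)\big]+h\sum_{k\ge0}\theta^k\rho_k. \tag{3.5}$$

Here the first sum runs over the rounds actually played, and $\rho_k\ge0$ is the value of $\rho$ at step $k$.

Suppose that some round is missed. The second term of (3.5) then contains a Riemann sum over a whole window, so for small $h$ it exceeds a positive constant depending only on $j$ and the data. The first term is at least $-NKh$. Thus the payoff exceeds $jh$ for small $h$.

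Suppose instead that all rounds are played. Then $0\le k_ih-t_i\le2N\varepsilon$, so $\theta^{k_i}$ and $\theta^{k_i+1}$ differ from $e^{-\lambda t_i}$ by at most $2\lambda N\varepsilon+o(1)$, uniformly over the plays. Comparison with (3.4) shows that the payoff is at least $h(j-1-o(1))$.

Since $\hat u(X^j)=0$, we obtain $\liminf_{h\to0}\|\hat u^h-\hat u\|/h\ge j-1$ for every $j$. $\square$

## 4. Interpretation in Terms of Feedback Controls

We return to (2.1)–(2.3), and suppose in addition that $B$ is a compact metric space and that $g$ and $f$ are continuous in $b$.

In (DG) the maximizer may switch within a time step. To allow for this, let $\bar u^h$ solve (HJI$^h$) with $B$ replaced by the set of Borel probability measures on $B$, and $g,f$ replaced by their averages. The functions $H_a$ do not change. Hence the estimates of Sect. 2, under their respective hypotheses, apply to

$$e_h=\|\bar u^h-u\|+\omega(h).$$

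The feedback is a variant of the extremal aiming of Krasovskii-Subbotin [14]. Put $R=2e_h/h$ and

$$V(x)=\min_y\{\bar u^h(y)+R|x-y|\}.$$

For each $x$ choose a minimizer $y(x)$. Then choose a control $a_h^*(x)$ which attains, up to $he_h$, the infimum in the equation for $\bar u^h$ at $y(x)$.

**Theorem 4.1.** *Under the assumptions of this section, let the minimizer in (DG) use $a(t)=a^*_h(x(kh))$ for $kh\le t<(k+1)h$. Then, for every initial point $x$ and every measurable $b(\cdot)$,*

$$J\le u(x)+Ce_h.$$

*In particular, if $|A|=m$ and $\lambda>\gamma L$, then $J\le u(x)+O(\min\{mh,\sqrt h\}^\gamma)$.*

**Proof.** Write $y=y(x)$ and $a=a_h^*(x)$. From

$$R|x-y|\le\bar u^h(x)-\bar u^h(y)\le2\|\bar u^h-u\|+\omega(h)\Big(1+\frac{|x-y|}h\Big)\le2e_h+\frac R2|x-y|$$

we get $|x-y|\le2h$. So $|x(t)-y|\le(2+M)h$ for $0\le t\le h$.

The point $y'=y+\int_0^hg(y,a,b(t))\,dt$ satisfies

$$|x(h)-y'|\le|x-y|+L(2+M)h^2.$$

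Testing the equation for $\bar u^h$ with the distribution of $b(\cdot)$ on $[0,h]$ gives

$$\theta\bar u^h(y')+\int_0^hf(y,a,b(t))\,dt\le\bar u^h(y)+he_h.$$

Now $V(x(h))\le\bar u^h(y')+R|x(h)-y'|$, while $Rh=2e_h$ and $Dh^\gamma\le e_h$. It follows that

$$\theta V(x(h))+\int_0^hf(x(t),a,b(t))\,dt\le V(x)+Che_h.$$

Applying this on each time step and summing with weights $\theta^k$, we obtain

$$\int_0^\infty\theta^{\lfloor t/h\rfloor}f(x(t),a(t),b(t))\,dt\le V(x)+Ce_h\le u(x)+Ce_h.$$

The functions $\theta^{\lfloor t/h\rfloor}$ and $e^{-\lambda t}$ both have integral $1/\lambda$. Both lie below $e^{-\lambda h\lfloor t/h\rfloor}$, whose integral is at most $1/\lambda+h$. So the left side differs from $J$ by at most $2Dh\le2e_h$. The last assertion follows from Theorem 2.1. $\square$
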